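# Certified and Forged Communities: Sharp Limits of Graph Encoder Embedding with Estimated Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when communities estimated from a graph can be validated on that same graph. Given labels produced by an arbitrary algorithm, the proposed method trains a graph encoder classifier on a random fraction $f$ of the vertices and records its log-loss $\ell$ on the others. For $f<1/2$ and any stochastic block model, we prove that the conditional entropy of the labels given the unknown true blocks is at most $\ell/(1-2f)+o(1)$, simultaneously for all label vectors. We then prove that no validation method can cross this boundary. For every $f>1/2$, a polynomial-time algorithm labels an Erdős–Rényi graph so that the result is arbitrarily close, in total variation, to a genuine block model in which every community is principal and the classification error is arbitrarily small. For classifiers that may use the training subgraph without restriction, the sharp threshold is $\sqrt2-1$.

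## I. Introduction

Many analyses of graph data begin by dividing the vertices into communities. The labels are then used to summarize the graph, embed its vertices, and classify new ones. Ground-truth labels are often unavailable, so they are estimated from the adjacency matrix by a method such as Leiden [3].

The graph encoder embedding [2] represents each vertex by its average connectivity to each community. Shen et al. [1] call a community *principal* when this connectivity varies with the latent position of the vertex, and *redundant* otherwise. They prove that the principal coordinates preserve the Bayes error, and they evaluate the embedding by five-fold vertex classification. They also suggest that estimated labels may be treated like ground-truth labels.

Estimated labels, however, depend on the edges later used to evaluate them, and even a structureless graph contains apparent communities [4]. Network cross-validation [5], [6] and edge splitting [7] avoid this dependence by withholding part of the graph from the clustering algorithm. They do not cover labels already fitted to the whole graph. Description-length and evidence criteria [8], [9] compare a partition with competing models, but do not bound its distance from the truth.

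This paper gives such a bound and identifies its limit. Let $\mathbf z$ be the true blocks, and let $\ell(\mathbf Y)$ be the validation log-loss of the encoder at training fraction $f<1/2$. With high probability, every label vector $\mathbf Y$ satisfies

$$H(\mathbf Y\mid\mathbf z)\le\frac{\ell(\mathbf Y)}{1-2f}+o(1).$$

No assumption is made on the labeling algorithm, the density, or the separation of the blocks. Conversely, the factor $1-2f$ is optimal. For $f>1/2$, almost perfectly classifiable communities can be forged on pure noise in polynomial time, and no test can tell them from real ones.

The upper bounds combine the information-theoretic approach to selection bias [10], [11] with Shearer's inequality [12]. Related entropy inequalities for colorings of random regular graphs appear in [13]. The closest precedent for the forgery is quiet planting [14]–[17]. A graph with a planted $K$-coloring resembles a random graph up to degree about $2K\log K$, while neighbors determine a vertex's color from degree about $K\log K$. This exhibits the same factor of two, but no efficient algorithm is known to find even one $K$-coloring in that range. One might therefore hope that efficient clustering algorithms cannot produce such forgeries. Our construction rules this out, using linear constraints in the spirit of Tanner codes [18] and random XORSAT [19].

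The results are theoretical, and all proofs are in the appendix.

## II. The Main Method

### A. Certified Graph Encoder Embedding

For label vectors $\mathbf y$ and $\mathbf z$, let $H(\mathbf y)$, $H(\mathbf y\mid\mathbf z)$ and $I(\mathbf y;\mathbf z)$ denote the entropy, conditional entropy and mutual information of the labels of a uniformly chosen vertex. Logarithms are natural unless a base is shown.

- **Input:** An undirected adjacency matrix $\mathbf A\in\{0,1\}^{n\times n}$, labels $\mathbf Y\in[K]^n$ from any source, a training size $1\le s<(n-1)/2$, an upper bound $M$ on the number of true blocks, and a level $\alpha$.
- **Step 1 (Embedding):** For a training set $S$ of size $s$, let $n_k$ count its vertices of class $k$. For $i\notin S$, set
$$\mathbf Z(i,k)=\frac1{n_k}\sum_{j\in S,\ \mathbf Y(j)=k}\mathbf A(i,j),$$
with value zero if $n_k=0$.
- **Step 2 (Training):** If $S$ contains $e_{kl}$ edges among $n_{kl}$ vertex pairs between classes $k$ and $l$, set $\hat B(k,l)=(1+e_{kl})/(2+n_{kl})$.
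- **Step 3 (Prediction):** Compute the probability vector
$$q_i(k)\propto(1+n_k)\prod_l\hat B(k,l)^{n_l\mathbf Z(i,l)}\{1-\hat B(k,l)\}^{n_l(1-\mathbf Z(i,l))},$$
and mix it with the uniform distribution, giving the latter weight $1/n$.
- **Step 4 (Validation Loss):** Let $\ell(\mathbf Y)$ be the average of $-\log q_i(\mathbf Y(i))$ over all $S$ and $i\notin S$.
- **Step 5 (Certificate):** With $c=2s/(n-1)$ and $r=K(K+1)\log n/(n-s)$, set
$$e_n=r+\frac{KM}{n-s}+\frac{cKM}{n}\log\Big(e+\frac{en}{KM}\Big),\tag{1}$$
$$\hat I(\mathbf Y)=H(\mathbf Y)-\frac{\ell(\mathbf Y)+e_n+c\log(1/\alpha)/n}{1-c}.$$
- **Output:** The lower confidence bound $\hat I(\mathbf Y)$ for $I(\mathbf Y;\mathbf z)$.

### B. On the Training Fraction

Choosing the labels can fit about $nH(\mathbf Y)$ nats of noise. Each fitted edge helps classify both of its endpoints, and a test vertex sees a fraction $f=s/n$ of its edges. The spurious information available per test vertex is therefore about $2fH(\mathbf Y)$. Above $f=1/2$, this can account for the entire label. Five-fold cross-validation has $f=4/5$.

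### C. On Principal Communities

The certificate holds for all label vectors at once. One may therefore inspect the graph, choose a set of candidate principal communities, merge the rest into a background class, and certify the result. Maximizing $\hat I$ over such choices needs no further correction.

### D. Computational Complexity

One split takes $O(nK^2+|E|)$ operations, where $E$ is the edge set. Step 4 may be approximated by $R$ independent random splits, drawn after the labels are chosen. Every loss is at most $\log(nK)$, so by Hoeffding's inequality it suffices to add $\log(nK)\sqrt{\log(1/\alpha')/(2R)}$ to the estimate, at additional failure probability $\alpha'$.

## III. Definitions and Supporting Theory

### A. Random Graph Models

An *independent-edge graph* has independent Bernoulli entries $\mathbf A(i,j)$, $i<j$, with arbitrary means. Conditional on the latent positions, this includes the random Bernoulli graphs of [1], and hence degree-corrected block models and random dot product graphs.

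A *stochastic block model* on $\mathbf z\in[M]^n$ has means $B(\mathbf z(i),\mathbf z(j))$. A block is principal exactly when its column of $B$ is nonconstant. The Erdős–Rényi graph $G(n,p)$ is the case $M=1$. In asymptotic statements, $s/n\to f\in(0,1)$.

### B. Defining the Validation Loss

Write $\mathbf A[S]$ for the subgraph on $S$, and $\mathbf A(i,S)$ for the entries joining $i$ to $S$.

**Definition 1.** An *inductive classifier* is a rule, fixed in advance, that returns a positive probability vector $q(\cdot\mid S,\mathbf y_S,\mathbf A[S],a)$ on $[K]$ for each row $a\in\{0,1\}^S$. It has *complexity* $b$ if, for each $(S,\mathbf y_S)$, at most $e^b$ different functions of $a$ arise as $\mathbf A[S]$ varies.

The classifier of Section II depends on $\mathbf A[S]$ through $K(K+1)/2$ integers below $n^2$, so it has complexity $K(K+1)\log n$. Some restriction on the classifier is necessary, since one that sees the whole graph could rerun the clustering algorithm.

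**Definition 2.** Let $\mathbf A'$ be an independent copy of $\mathbf A$, with expectation $E'$. The *validation loss* and *replication loss* of $\mathbf y$ are

$$\ell(\mathbf y)=\operatorname*{avg}_{|S|=s,\ i\notin S}-\log q\big(\mathbf y(i)\mid S,\mathbf y_S,\mathbf A[S],\mathbf A(i,S)\big),$$

$$\ell^{\rm rep}(\mathbf y)=\operatorname*{avg}_{|S|=s,\ i\notin S}-\log E'q\big(\mathbf y(i)\mid S,\mathbf y_S,\mathbf A[S],\mathbf A'(i,S)\big).$$

The validation loss is observable. The replication loss measures whether a vertex would receive the same label if its edges were drawn again.

In the next two theorems, $1\le s<n$, and $(c,r)$ is either of the following pairs:

| Classifier | $c$ | Limit of $c$ | $r$ |
|---|---|---|---|
| Complexity $b$ | $2s/(n-1)$ | $2f$ | $b/(n-s)$ |
| Arbitrary inductive | $2ns/\{(n-s)(n+s-1)\}$ | $2f/(1-f^2)$ | $0$ |

### C. Replication Property

**Theorem 1.** *Let $\mathbf A$ be an independent-edge graph. Let $\pi$ be any distribution on $[K]^n$, which may depend on the edge probabilities. With probability at least $1-\alpha$, every $\mathbf y$ satisfies*

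$$\ell^{\rm rep}(\mathbf y)\le\ell(\mathbf y)+r+\frac cn\log\frac1{\alpha\,\pi(\mathbf y)}.$$

Thus, reusing the edges costs at most $c$ times the description length of the labels per vertex. In a block model, this description length is itself bounded by the replication loss, up to a small error. When $c<1$, the two bounds combine into an observable one.

### D. Agreement with the Ground Truth

**Theorem 2.** *Fix $\mathbf z\in[M]^n$, define $e_n$ by (1), and set*

$$\Gamma=\max_{\mathbf y\in[K]^n}\{(1-c)H(\mathbf y\mid\mathbf z)-\ell(\mathbf y)\}-e_n .$$

*(a) Under every block model $P_{\mathbf z}$ on $\mathbf z$, we have $\Gamma\le c\log(1/\alpha)/n$ with probability at least $1-\alpha$. In particular, the method of Section II satisfies $\hat I(\mathbf y)\le I(\mathbf y;\mathbf z)$ for all $\mathbf y$ with this probability.*

*(b) Under an arbitrary graph distribution $P$, and for every such $P_{\mathbf z}$,*

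$$E\max(\Gamma,0)\le c\,\{D(P\|P_{\mathbf z})+\log2\}/n,$$

*where $D$ is relative entropy.*

The remainder $e_n$ vanishes when $KM=o(n)$ and $r=o(1)$. The bound is informative for $f<1/2$ with classifiers of complexity $o(n)$, and for $f<\sqrt2-1$ with all inductive classifiers.

Part (b) covers every random Bernoulli graph with edge probabilities $(d/n)\delta(X_i,X_j)$, for fixed $d$, independent identically distributed $X_i$, and symmetric measurable $\delta$ with values in $[0,1]$. As the proof shows, a sufficiently fine finite partition of the latent space makes the expected right side arbitrarily small for large $n$.

The theorem also bounds classification accuracy. Mixing a hard prediction equally with the uniform distribution gives loss at most $\log2+1(\text{error})\log K$. Hence, on $G(n,p)$, a classifier of complexity $o(n)$ has accuracy at most

$$2f+\log2/\log K+o(1)\tag{2}$$

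for all labelings with $K=o(n)$ equal classes.

### E. Undetectable Forgery

**Theorem 3.** *For every $f\in(0,1)$ and $\epsilon>0$, there are constants $K\ge2$ and $d$, a block model $P$ with independent uniform labels in $[K]$, and a randomized polynomial-time algorithm $\mathcal F$ with the following properties.*

*(a) If $\mathbf A\sim G(n,d/n)$ and $n$ is large, the law of $(\mathbf A,\mathcal F(\mathbf A))$ is within total variation distance $\epsilon$ of the joint law of the graph and its true labels under $P$.*

*(b) Under $P$, every community is principal, and the loss of Section II converges in probability to a constant $\ell_\infty$. If $f\le1/2$, then*

$$\ell_\infty\le(1-2f+\epsilon)\log K .$$

*If $f>1/2$, both $\ell_\infty$ and the limiting classification error are at most $\epsilon$.*

The algorithm changes no edge. Its communities are all redundant, since a new vertex connects to each of them with the same probability. Nevertheless, every statistic of the labeled graph has nearly the distribution it would have if the communities were real.

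Call a test of $(\mathbf A,\mathbf Y)$ *valid* if it accepts with limiting probability at most $\alpha$ whenever $\mathbf A$ is Erdős–Rényi and $\mathbf Y$ is computed from it in polynomial time. Theorems 2 and 3 immediately give the following.

**Corollary 1.** *For $f<1/2$, the test $\hat I(\mathbf Y)>0$ is valid. For fixed $K$ and $M$, it accepts with probability tending to one whenever $H(\mathbf Y)\to H$ and $\ell(\mathbf Y)\to\ell_\infty<(1-2f)H$.*

*Conversely, for every $f$ and $\epsilon>0$, there is a block model whose true labels have $\ell_\infty\le\{(1-2f)_++\epsilon\}H$, and on which every valid test has limiting power at most $\alpha+\epsilon$.*

## IV. Two Further Examples

### A. One Sweep of Label Propagation

The forgery in Theorem 3 is algebraic and uses bounded degree. To mislead cross-validation alone, a simple linear-time procedure suffices at every diverging degree.

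Divide the vertices into $L$ layers of nearly equal size. Give each vertex of the first layer a uniform mark in $[m]$. Let $U_{t,k}$ denote the vertices of layer $t$ with mark $k$, and define the standardized encoder coordinate

$$\zeta(i,U)=\frac{\sum_{j\in U}(\mathbf A(i,j)-p)}{\sqrt{|U|p(1-p)}},\qquad\zeta(i,\emptyset)=0 .$$

For $t=2,\dots,L$, give each vertex of layer $t$ the mark maximizing $\zeta(i,U_{t-1,k})$, breaking ties at random. Its label is its layer together with its mark.

**Theorem 4.** *Let $\mathbf A\sim G(n,p)$, with $p\le1/2$ and $np\to\infty$. For every $f>1/2$ and $\epsilon>0$, there are $L$, $m$ and a linear classifier on the encoder embedding, of complexity zero, whose expected validation error for these labels is at most $\epsilon$ for large $n$.*

By (2), this is impossible for $f<1/2$.

### B. Unrestricted Inductive Classifiers

The second constant in Theorem 2 is also attained, although our labeling algorithm for this case is not efficient.

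**Theorem 5.** *Let $\mathbf A\sim G(n,1/2)$. For every $f\in(0,1)$ and $\epsilon>0$, there are an inductive classifier and a labeling algorithm with $K=o(n)$ and $H(\mathbf Y)\sim\log n$ such that, for large $n$,*

$$E\,\ell(\mathbf Y)\le\Big\{\Big(1-\frac{2f}{1-f^2}\Big)_++\epsilon\Big\}\log n .$$

*If $f>\sqrt2-1$, the expected classification error can also be made to tend to zero.*

Here the subgraph inside each community is a word of an erasure code. Its training portion nearly determines the remaining edges, which then identify the missing members.

## V. Conclusion

Communities estimated from a graph can be certified without withholding any edge from the clustering algorithm, provided the encoder is trained on fewer than half of the vertices. Above one half, accurate classification is compatible with pure noise, even for efficiently computed labels that pass every other test.

The constants are optimal uniformly over the number of communities. The best bound for a fixed small $K$ with balanced classes remains open. It is also unknown how close Louvain and Leiden come to the worst case, and whether the threshold $\sqrt2-1$ can be attained efficiently.

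## Appendix

We write $N=\binom n2$ and $(x)_k=x(x-1)\cdots(x-k+1)$. We use two known facts.

- The Gibbs variational inequality states that
$$E_QF\le D(Q\|P)+\log E_Pe^F,\tag{3}$$
with equality when $Q\propto e^FP$.
- If $\hat\mu$ is the empirical distribution of $m$ independent draws from a distribution $\mu$ on $k$ points, then by [20],
$$E\exp\{tmD(\hat\mu\|\mu)\}\le(1-t)^{-(k-1)},\qquad0\le t<1.\tag{4}$$

### Proof of Theorem 1

We (i) bound the information visible to a test vertex, and (ii) convert this into an exponential moment bound.

(i) Let $P$ be the law of $\mathbf A$, and let $Q\ll P$. For disjoint sets $E,G$ of vertex pairs, let $D(E\mid G)$ be the conditional relative entropy of $Q$ with respect to $P$ for the entries in $E$, given those in $G$. Since $P$ is a product measure, convexity shows that $D(E\mid G)$ is nondecreasing in $G$.

Expanding by the chain rule in a fixed order now gives Shearer's inequality: if a random subset $E_1\subseteq E$ contains each element with probability $\theta$, then

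$$\operatorname{avg}D(E_1\mid G)\le\theta\,D(E\mid G).\tag{5}$$

Let $\partial S$ be the set of pairs with exactly one endpoint in $S$. Then

$$\operatorname*{avg}_SD(\partial S\mid\emptyset)\le\frac{s(n-s)}N\,D(Q\|P).\tag{6}$$

Next, let $\Delta_t$ be the conditional relative entropy of $\mathbf A(i,U)$ given $\mathbf A[U]$, averaged over $|U|=t$ and $i\notin U$. For $t\ge s$, draw $S$ uniformly inside $U$. Enlarging the conditioning from $\mathbf A[S]$ to $\mathbf A[U]$ and applying (5) gives $\Delta_s\le(s/t)\Delta_t$. Revealing the vertices in a uniformly random order therefore yields

$$D(Q\|P)=\sum_{t=1}^{n-1}\Delta_t\ge\Delta_s\sum_{t=s}^{n-1}\frac ts=\frac{(n-s)(n+s-1)}{2s}\,\Delta_s .\tag{7}$$

(ii) Fix $\mathbf y$, and put $F_{\mathbf y}=\ell^{\rm rep}(\mathbf y)-\ell(\mathbf y)$. This is the average of $\log\rho_{i,S}$, where $\rho_{i,S}$ is the ratio of $q$ to $E'q$ in Definition 2. Given $\mathbf A[S]$, the ratio is a function of $\mathbf A(i,S)$ with $P$-mean one. Applying (3) conditionally gives $E_QF_{\mathbf y}\le\Delta_s$.

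If the classifier has complexity $b$, bound $\prod_{i\notin S}\rho_{i,S}$ by the sum of the corresponding products over all possible fitted rules. This sum depends only on the entries in $\partial S$. Its $P$-mean is at most $e^b$, because the test rows are independent. By (3),

$$E_QF_{\mathbf y}\le\{\operatorname{avg}_SD(\partial S\mid\emptyset)+b\}/(n-s).$$

By (6) and (7), either choice of $(c,r)$ thus satisfies $E_QF_{\mathbf y}\le cD(Q\|P)/n+r$ for all $Q$. The equality case of (3) gives $E_P\exp\{n(F_{\mathbf y}-r)/c\}\le1$. Hence

$$E_P\sum_{\mathbf y}\pi(\mathbf y)\exp\{n(F_{\mathbf y}-r)/c\}\le1,\tag{8}$$

and Markov's inequality completes the proof. ∎

### Proof of Theorem 2

Under $P_{\mathbf z}$, the probability vector $E'q$ depends on the test vertex only through its block. Its average log-loss on $S^c$ is therefore at least the empirical conditional entropy of $\mathbf y$ given $\mathbf z$ on $S^c$.

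Let $\mu$ and $\mu_S$ be the empirical distributions of $(\mathbf y(i),\mathbf z(i))$ on all vertices and on $S^c$, respectively. That conditional entropy is at least

$$\operatorname*{avg}_{i\notin S}\{-\log\mu(\mathbf y(i)\mid\mathbf z(i))\}-D(\mu_S\|\mu).$$

Averaged over $S$, the first term equals $H(\mathbf y\mid\mathbf z)$. The divergence is at most the $\chi^2$ divergence, whose mean is at most $KM/(n-s)$ by the hypergeometric variance formula. Thus

$$\ell^{\rm rep}(\mathbf y)\ge H(\mathbf y\mid\mathbf z)-KM/(n-s).$$

Define $\pi$ by choosing a contingency table of $\mathbf y$ against $\mathbf z$ uniformly, and then a labeling with that table uniformly. There are at most $\binom{n+KM}{KM}$ tables, and at most $e^{nH(\mathbf y\mid\mathbf z)}$ labelings share the table of $\mathbf y$. Hence

$$-\log\pi(\mathbf y)\le nH(\mathbf y\mid\mathbf z)+KM\log\{e+en/(KM)\}.$$

Substituting both bounds into (8) gives $E_{P_{\mathbf z}}e^{n\Gamma/c}\le1$. Part (a) follows from Markov's inequality. Part (b) follows from (3), because $E_{P_{\mathbf z}}e^{n\max(\Gamma,0)/c}\le2$.

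For the statement about random Bernoulli graphs, let $\mathbf z(i)$ be the cell containing $X_i$, and let $\bar\delta$ average $\delta$ over products of cells. Apply (b) conditionally on the latent positions, using block probabilities $d\bar\delta/n$. Then

$$\frac1nE\,D(P\|P_{\mathbf z})=\frac d2\{E\,\delta\log\delta-E\,\bar\delta\log\bar\delta\}+O(1/n).$$

Along refining finite partitions that generate the Borel sets, $\bar\delta\to\delta$ almost surely. The expression in braces tends to zero by bounded convergence. ∎

### Proof of Theorem 3

The proof has six parts:

- (i) define the block model and a proposal sampler;
- (ii) prove an entropy inequality;
- (iii) show that the likelihood ratio of the model to the proposal is tight;
- (iv) show that its truncated conditional mean is close to one;
- (v) correct the proposal by rejection sampling;
- (vi) compute the validation loss.

**(i)** Fix a small rational $\gamma>0$ and then a large integer $h$. Set $d=2(1-\gamma)h$, $p=d/n$ and $\eta=h^{-2}$. Choose a set $\mathcal U\subset\mathbb F_2^h$ of $h^6$ nonzero vectors such that

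$$\Big|\operatorname*{avg}_{u\in\mathcal U}(-1)^{a\cdot u}\Big|\le\eta\quad\text{for all }a\ne0.\tag{9}$$

Such a set exists. Independent uniform vectors violate (9) with probability at most $2^{h+1}e^{-h^2/2}$, and include a zero or a repetition with probability at most $h^{12}2^{-h}$.

The classes are the pairs $(u,a)\in\mathcal U\times\mathbb F_2^h$, so $K=h^62^h$. We call $u$ the *color*. Define

$$\chi\big((u,a),(u',a')\big)=(-1)^{a\cdot u'+a'\cdot u},\qquad B=p(1+\chi).$$

Each row of $\chi$ sums to zero, since $u\ne0$. In particular, every community is principal. Let $P$ be the joint law of the graph and its labels, and let $P_0=G(n,p)$.

Given a graph with edge set $E$, the *proposal* draws independent uniform colors $\mathbf u=(u_i)$. It then uses Gaussian elimination to draw $(a_i)$ uniformly from the solutions of

$$a_i\cdot u_j+a_j\cdot u_i=0\qquad\text{for all }\{i,j\}\in E.\tag{10}$$

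Let $Q$ be the resulting joint law when the graph has law $P_0$.

Call a vertex pair *allowed* if its equation holds, and let $N_{\mathbf y}$ count the allowed pairs. Let $\kappa(E)$ be $|E|$ minus the rank of (10). There are $2^{nh-|E|+\kappa(E)}$ solutions. Thus $P$ and $Q$ have the same support, on which

$$W=\frac{dP}{dQ}=2^{\kappa(E)}\frac{(1-2p)^{N_{\mathbf y}-|E|}}{(1-p)^{N-|E|}} .\tag{11}$$

This ratio is computable in polynomial time.

**(ii)** Let $(\mathcal V,g)$ be either $(\mathcal U,h)$ or $(\mathcal U\times\mathcal U,2h)$. In both cases, $\mathcal V\subset\mathbb F_2^g$ consists of nonzero vectors and satisfies (9).

Fix $u_1,\dots,u_n\in\mathcal V$ with frequencies $0<\pi_u\le2/|\mathcal V|$. For $a_1,\dots,a_n\in\mathbb F_2^g$, let $\phi_u$ be the empirical density of $\{a_i:u_i=u\}$ with respect to the uniform distribution. Write $E_a$ for uniform expectation, and set

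$$T_u=E_a\,\phi_u\log\phi_u,\qquad T=\sum_u\pi_uT_u,\qquad b_{uv}=E_a\,\phi_u(a)(-1)^{a\cdot v},$$

$$\beta=\frac1{n^2}\sum_{i,j}(-1)^{a_i\cdot u_j+a_j\cdot u_i}=\sum_{u,v}\pi_u\pi_vb_{uv}b_{vu}.$$

We claim that, uniformly as $h\to\infty$,

$$\log(1+\beta)\le(1+o(1))\frac Th\quad(g=h),\qquad\qquad\beta\le\frac{3T}{4h}\quad(g=2h).\tag{12}$$

Call $a$ *heavy* for $u$ if $\phi_u(a)>2^g\eta$. Let $\lambda_u$ be the empirical mass of the heavy points, and let $\lambda=\sum_u\pi_u\lambda_u\le1$. The function $\psi(x)=x\log x-x+1$ is nonnegative, and $T_u=E_a\psi(\phi_u)$. Hence

$$\lambda\le\frac{T}{\log(2^g\eta)-1}=(1+o(1))\frac T{g\log2}.\tag{13}$$

Since $v\neq0$, we may replace $\phi_u$ by $\phi_u-1$ in $b_{uv}$. Split the result as $b'_{uv}+b''_{uv}$, over heavy and other points respectively. Then $|b'_{uv}|\le\lambda_u$. Let $w_u=(\phi_u-1)1(\text{not heavy})$. Expanding the square and using (9),

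$$\operatorname*{avg}_v(b''_{uv})^2\le2^{-g}E_aw_u^2+\eta(E_a|w_u|)^2\le4\eta T_u .$$

The last step uses $(x-1)^2\le2\max(1,x)\psi(x)$ for the first term and Pinsker's inequality for the second.

With weights $\pi_u\pi_v$, the squared norms of $b'$ and $b''$ are therefore at most $\lambda$ and $8\eta T$. By Cauchy–Schwarz and (13),

$$\beta\le\lambda^2+2\sqrt{8\eta\lambda T}+8\eta T=\lambda^2+O(Th^{-3/2}).$$

The first claim in (12) follows from (13) and the convexity bound $\log(1+\lambda^2)\le\lambda\log2$ on $[0,1]$. The second follows from $\lambda^2\le\lambda$ and $1/(2\log2)<3/4$.

In parts (iii)–(v), $h$ is fixed and $n\to\infty$. For independent uniform $a_i$, applying (4) within each color gives

$$E\,e^{tnT}=O(1)\qquad\text{for each fixed }0\le t<1.\tag{14}$$

**(iii)** Under $P$, the count $N_{\mathbf y}$ has mean $N/2$ and variance $N/4$, and $|E|/n\to(1-\gamma)h$ in probability. The logarithm of the fraction in (11) is

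$$-2p(N_{\mathbf y}-N/2)+p|E|+O(p^2N)=O_P(1).$$

It remains to show that $\kappa(E)=O_P(1)$.

Condition on colors with frequencies in $(0,2/|\mathcal U|]$, an event of probability tending to one. Put $m=\lceil(1-\gamma/2)hn\rceil$. For fixed $x$, the event $\mathcal G=\{N_{\mathbf y}\ge N/2-xn\}$ has unconditional probability at least $1-x^{-2}$.

Given $\mathbf y\in\mathcal G$, couple $E$ with a uniform $m$-subset $E^+$ of the allowed pairs, so that $E\subseteq E^+$ whenever $|E|\le m$. The latter event has probability tending to one.

Call a set of pairs *null* if its equations sum to zero, and a *circuit* if it is a minimal nonempty null set. The null subsets of $E^+$ form a space of dimension $\kappa(E^+)$, spanned by circuits. It thus suffices to bound the expected number of circuits in $E^+$ on $\mathcal G$.

A circuit of size $k\le m$ has rank $k-1$, so all its pairs are allowed with probability $2^{1-k}$. Given such a labeling in $\mathcal G$, it lies in $E^+$ with probability

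$$\frac{(m)_k}{(N_{\mathbf y})_k}\le2^k\frac{(m)_k}{(N)_k}\Big(\frac N{N-2xn-2m}\Big)^m=O(1)\,2^k\frac{(m)_k}{(N)_k}.$$

Let $E^\circ$ be a uniform $m$-subset of all pairs. The expected number of circuits on $\mathcal G$ is at most a constant times

$$\sum_{F\text{ null}}\frac{(m)_{|F|}}{(N)_{|F|}}=E\,2^{\kappa(E^\circ)}=2^m\Pr(E^\circ\text{ is allowed})\le E\Big(\frac{2N_{\mathbf y}}N\Big)^m\le E(1+\beta)^m .$$

Here the $a_i$ are uniform and independent of $E^\circ$, and we used $2N_{\mathbf y}/N=1+(n\beta-1)/(n-1)\le1+\beta$. By (12), for large $h$ the final expectation is at most $Ee^{(1-\gamma/4)nT}$, which is bounded by (14).

Thus $W$ is tight under $P$. Fix a constant $W_0$ with $\limsup_nP(W>W_0)\le1/h$.

**(iv)** Define

$$\mathcal L(\mathbf A)=E_Q[W1(W\le W_0)\mid\mathbf A],\qquad\mathcal L_{\mathbf u}(\mathbf A)=\frac{P(\mathbf A\mid\mathbf u)}{P_0(\mathbf A)}.$$

Then $E_{P_0}\mathcal L=P(W\le W_0)$ and $\mathcal L\le E_{\mathbf u}\min(\mathcal L_{\mathbf u},W_0)$.

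Let $J=|\mathcal U|^2$. Call two color vectors $\mathbf u,\mathbf u'$ *typical* if all their joint frequencies are within $n^{-1/3}$ of $1/J$. Independent color vectors are typical with probability tending to one. Because of the truncation,

$$E_{P_0}\mathcal L^2\le o(1)+\max_{\text{typical}}E_{P_0}\mathcal L_{\mathbf u}\mathcal L_{\mathbf u'}.$$

Complete a typical pair with independent uniform vectors $a_i,a_i'$, and let $\chi_{ij},\chi'_{ij}$ be the two resulting signs for the pair $\{i,j\}$. Their product is the sign in part (ii) for $\mathcal V=\mathcal U\times\mathcal U$. With the corresponding $\beta$, independence of the edges gives

$$E_{P_0}\mathcal L_{\mathbf u}\mathcal L_{\mathbf u'}=E\prod_{i<j}\Big(1+\frac p{1-p}\chi_{ij}\chi'_{ij}\Big)=E\exp\Big\{\frac{dn\beta}{2(1-p)}-\frac d2-\frac{d^2}4+o(1)\Big\},$$

where the $o(1)$ is uniform. By (12), the first term in the exponent is at most $3nT/4$. The integrand is therefore uniformly integrable by (14).

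Distinct nonzero characters are orthonormal and have mean zero. Hence the variables $\sqrt{n\pi_u}\,b_{uv}$ converge jointly to independent standard normals $\xi_{uv}$, and

$$n\beta\ \Rightarrow\ J^{-1}\sum_{u,v}\xi_{uv}\xi_{vu}.$$

This quadratic form has eigenvalues $\pm1/J$, with multiplicities $J(J\pm1)/2$. Along every sequence of typical pairs, the expectation thus converges to

$$e^{-d/2-d^2/4}(1-d/J)^{-J(J+1)/4}(1+d/J)^{-J(J-1)/4}=\exp\{O(d^4/J^2)\}.$$

Since $d^4/J^2=O(h^{-20})$, for large $h$ we conclude that

$$\limsup_nE_{P_0}(\mathcal L-1)^2\le3/h.\tag{15}$$

**(v)** The algorithm $\mathcal F$ draws up to $n$ independent proposals. It accepts each with probability $W1(W\le W_0)/W_0$ and returns the first accepted one. If none is accepted, it returns arbitrary labels.

The accepted output has density

$$W1(W\le W_0)\,\frac{1-(1-\mathcal L/W_0)^n}{\mathcal L}$$

with respect to $Q$, interpreted as zero when $\mathcal L=0$. The total variation distance of the output from $P$ is therefore at most

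$$P(W>W_0)+E_{P_0}|\mathcal L-1|+E_{P_0}(1-\mathcal L/W_0)^n .$$

The last term is at most $P_0(\mathcal L<1/2)+o(1)\le2E_{P_0}|\mathcal L-1|+o(1)$. By (15), the limiting distance is at most $1/h+3\sqrt{3/h}$. This proves (a) for large $h$.

**(vi)** Work under $P$, and fix $S$. A test vertex of class $k$ has $R\sim\mathrm{Binomial}(s,p)$ training neighbors. Their classes are independent and uniform on $\{l:\chi(k,l)=1\}$. Call $k'$ *compatible* if $\chi(k',l)=1$ for all these classes $l$. Let $C\ge1$ count the compatible classes.

For $k=(u,a)$ and a different class $k'=(u',a')$,

$$\operatorname*{avg}_l\chi(k,l)\chi(k',l)=1(u=u')\operatorname*{avg}_{v\in\mathcal U}(-1)^{(a+a')\cdot v}\le\eta .$$

Each neighbor is thus consistent with $k'$ with probability at most $(1+\eta)/2$, and

$$E[\log C\mid R]\le\log\{1+K((1+\eta)/2)^R\}.\tag{16}$$

By Chernoff bounds, outside an event of probability $o(1/\log n)$, we have $n_l/n=f/K+o(1)$ and $n\hat B=d(1+\chi)+o(1)$. Since the rows of $\chi$ sum to zero, the prediction in Step 3 converges to the uniform distribution on the compatible classes. Outside the exceptional event its loss is at most $\log K+o(1)(1+R)$, and it is always at most $\log(nK)$.

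The test vertices are independent given the training data. Their average loss therefore converges in $L^1$ to $\ell_\infty=E\log C$, computed with $R\sim\mathrm{Poisson}(fd)$. Averaging over $S$ preserves this convergence. The limiting classification error is at most $\Pr(C>1)\le\ell_\infty/\log2$.

Finally, let $h\to\infty$. Then $\log K\sim h\log2$, and $R/h$ concentrates exponentially around $2f(1-\gamma)$. If $f>1/2$, choose $\gamma$ with $2f(1-\gamma)>1$, so that (16) gives $\ell_\infty\to0$. If $f\le1/2$, it gives $\ell_\infty/\log K\le1-2f(1-\gamma)+o(1)$, and we take $\gamma<\epsilon$. This proves (b). ∎

### Proof of Theorem 4

Classify a test vertex by maximizing

$$\zeta(i,S\cap U_{t-1,k})+\zeta(i,S\cap U_{t+1,k})$$

over $1<t<L$ and $k\in[m]$.

Fix $L$ and $m$, and let $n\to\infty$. By induction and the central limit theorem, every class has size $(1+o_P(1))n/(Lm)$. Take a test vertex $i$ in an interior layer $t$, with mark $k$. Let $G_l$ and $G'_{t',l}$ be independent standard normals, and put $\mu=E\max_lG_l$. The training coordinates of $i$ have the following joint limits.

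*Layer $t-1$.* These edges are independent of the marks in that layer. The coordinates converge to $\sqrt f\,G_l+\sqrt{1-f}\,G'_{t-1,l}$, and $k$ becomes $\arg\max_lG_l$.

*Layer $t+1$.* Condition on the construction through layer $t$. The vertices $j$ of the next layer have independent rows. By exchangeability within $U_{t,k}$,

$$E[(\mathbf A(i,j)-p)1(j\in U_{t+1,l})]=\sqrt{\frac{p(1-p)}{|U_{t,k}|}}\;E[\zeta(j,U_{t,k})1(j\in U_{t+1,l})].$$

The last expectation tends to $\mu/m$ for $l=k$, and to $-\mu/\{m(m-1)\}$ otherwise, by the central limit theorem and bounded second moments. The variables on the left have variance $(1+o(1))p(1-p)/m$ and cross-covariances $o(p)$. Summing over the training vertices $j$, the coordinates converge to $G'_{t+1,l}$, shifted by $\sqrt f\,\mu$ when $l=k$ and by a negative amount otherwise.

*Other layers.* The labeling algorithm never reads these edges, so the coordinates converge to $G'_{t',l}$.

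Now let $m\to\infty$. Both $\mu$ and $\max_lG_l$ are asymptotic to $\sqrt{2\log m}$. The true label therefore has score $(2\sqrt{2f}+o_P(1))\sqrt{\log m}$. A competing label with the same mark uses at most one of the two elevated coordinates, so it has asymptotically at most half this score. Every other score is bounded by a sum of two independent standard normals, and their maximum is at most $(2+o_P(1))\sqrt{\log m}$.

For $f>1/2$, the true label wins with probability tending to one. The error is at most $2/L+o(1)$, and we take $L>2/\epsilon$. ∎

### Proof of Theorem 5

We (i) construct codebooks around a random partition, (ii) analyze the classifier, and (iii) make the codebooks independent of the graph by a soft-covering argument [21].

(i) Fix $0<f'<f$ and $0<\gamma<f'^2$. Set

$$w=\Big\lfloor\frac{2(1-\gamma)\log_2n}{1-f'^2}\Big\rfloor,\quad t=(1-\gamma)w\log_2n,\quad K=\lfloor n/w\rfloor,\quad m=\lceil n^{1-\gamma/2}\rceil .$$

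For large $n$, we have $w-1\ge2\log_2n$.

Fix $w$ disjoint sets of $K$ vertices, and order each uniformly at random, independently of $\mathbf A$. Let $\tau_k$ be the tuple of their $k$th vertices, and give these vertices label $k$. Give leftover vertices label $K$. Then $H(\mathbf Y)\sim\log n$.

A *pattern* is a graph on $[w]$. For each $k\le K-m$, let $\mathcal B_k$ contain every pattern independently with probability $2^{-t}$. Define $\mathcal B_k^+=\mathcal B_k\cup\{\mathbf A[\tau_k]\}$.

(ii) The classifier considers the classes $k\le K-m$ having $j\ge f'w$ training members. It lists such a class if some pattern in $\mathcal B_k^+$ agrees with the graph on those members, and also agrees with the test row at one of the missing positions. It mixes the uniform distribution on the list equally with the uniform distribution on $[K]$, using only the latter if the list is empty.

The true class is listed with probability $1-o(1)$. For any class under consideration,

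$$\binom w2-\binom j2\le w^2(1-f'^2)/2\le t .$$

The expected number of its patterns that agree on the training members is therefore at most two. For a wrong class, the test row is independent of these patterns, so the class is listed with probability at most $2w2^{-f'w}$. The expected number of wrong classes listed is at most

$$2n2^{-f'w}=n^{1-2f'(1-\gamma)/(1-f'^2)+o(1)}.$$

The loss is at most the logarithm of twice the list size when the true class is listed, and is always at most $\log(2K)$. Jensen's inequality gives the claimed loss bound for $f'$ near $f$ and small $\gamma$. If $f>\sqrt2-1$, the exponent can be made negative, so the classification error also vanishes.

(iii) Condition on $\mathbf A$ and on the tuples and codebooks before index $k$. Let $\nu$ be the conditional distribution of the pattern $\mathbf A[\tau_k]$. The likelihood ratio of $\mathcal B_k^+$ to $\mathcal B_k$ at a set $\mathcal B$ is $2^t\nu(\mathcal B)$. Their $\chi^2$ divergence is thus at most $2^t\sum_x\nu(x)^2$.

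At least $m$ vertices remain in each of the $w$ sets, and the remaining sets are independent of $\mathbf A$. Two independent choices of $\tau_k$ that agree in exactly $j$ positions have the same pattern with probability $2^{-\binom w2+\binom j2}\le n^{-(w-j)}$. Hence

$$E\sum_x\nu(x)^2\le\sum_j\binom wjm^{-j}n^{-(w-j)}\le2^wm^{-w}.$$

The expected divergence is at most $2^wn^{-\gamma w/2}=o(1/K)$. By the chain rule, convexity and Pinsker's inequality, $(\mathbf A,\mathcal B^+)$ is within total variation distance $o(1)$ of $(\mathbf A,\mathcal B)$.

Now give the classifier the codebooks $\mathcal B$, which are independent of $\mathbf A$. Let the labeling algorithm sample the partition from its conditional law given $\mathbf A$ and $\mathcal B^+=\mathcal B$, using any partition of the same shape when this law is undefined. The conclusions of (ii) persist, since the loss is at most $\log(2K)$.

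Finally, fix codebooks whose expected loss is no larger than average. When $f>\sqrt2-1$, apply this choice to the sum of the classification error and $\ell/\log n$, both of which vanish in expectation. The resulting classifier is fixed in advance, as required. ∎
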